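# Regret of Learned Breaking Policies: A Short Proof by Comparing Two Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system can sometimes increase long-term engagement by prompting its users to take breaks. Saig and Rosenfeld (2023) learn how often to do so by fitting a Lotka-Volterra equilibrium curve to two engagement predictions. Their main theorem bounds the regret of the resulting policy by a sum of prediction, deviation and modeling errors. We give a short, self-contained proof of this theorem, based on comparing the signs of two straight lines. The proof needs no bound on parameter estimates, no smallness condition on the errors, and no tail inequality. It also replaces the original constant, which is cubic in an engagement ratio $\nu$ and grows with user heterogeneity, by $2\nu^2$. This order is optimal for the learning rule.

## 1 Introduction

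Many content platforms remind their users to pause. When consumption wears down interest, such reminders can also benefit the platform, which must then decide how often to show them. Experiments can test only a few frequencies, so the choice requires extrapolation.

Saig and Rosenfeld (2023) extrapolate with a predator-prey model. They predict each user's engagement under two breaking probabilities, fit an equilibrium curve to the predictions, and deploy its maximizer. Their main result (Theorem 5.1, stated formally as Theorem B.13) bounds the regret of this procedure for an arbitrary interaction process.

The original proof passes through parameter estimation. It bounds the error in a ratio of noisy quantities, provided the noise is small, and then bounds the cost of that error over four parameter regions. Users with large errors are handled by conditioning and two applications of Markov's inequality.

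Our goal is to prove the same theorem without these steps. After rescaling, the reference curve and the fitted curve become two lines, which are close on the whole unit interval. The slope of each curve is determined by the value of its line. Between the two maximizers the lines have opposite signs, so both are near zero and the reference curve is nearly flat. One integral then bounds the regret of a single user, linearly in the prediction errors and whatever their size. Averaging over users gives the theorem.

The complete regret argument is in Appendices A.2 and A.3. It cites no result of the original paper.

### 1.1 Broader Perspective

A fitted model can lead to a good decision even when its parameters are inaccurate. Here the fit serves only to say whether engagement rises or falls with more breaks. It can give the wrong answer only where the true slope is no larger than the error in the slope, and such mistakes are cheap.

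### 1.2 Related Work

**Learning to break.** The model, the learning rule and the theorem are due to Saig and Rosenfeld (2023), whose proof is the only earlier one we know of. They also observed that the two-point fit is a linear problem. We keep their three-term error decomposition and the triangle inequalities that open and close their proof. Our contribution is Lemma 4.1, which replaces everything in between.

**Plug-in decisions.** Where two functions disagree in sign, each is bounded by their difference. This is the classical argument for the excess risk of plug-in classifiers (Devroye et al., 1996, Theorem 2.2; see also Audibert and Tsybakov, 2007), and we borrow it and apply it to a derivative. Tan and Frazier (2022) give general regret bounds for optimizing an estimated model, assuming smoothness and an interior optimum. The curves studied here have a kink and a flat part, and may peak on the boundary.

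**Lotka-Volterra dynamics.** Convergence to equilibrium follows from Volterra's Lyapunov function (see Goh, 1977; Hofbauer and Sigmund, 1998). We include this standard calculation for completeness. The regret argument uses only the resulting formula.

## 2 Problem Setting

**Breaking policies.** Users $u\in\mathcal U$ are drawn from a distribution $D$ and served by an arbitrary fixed recommendation policy. A *stationary breaking policy* assigns each user a probability $p\in[0,1]$ with which a recommendation is replaced by a break.

**Engagement.** Let $S_u(p;T)$ be the random sequence of interactions of user $u$ up to time $T$ under breaking probability $p$. The empirical and expected engagement rates are

$$
Y_u(p)=\tfrac1T\,|S_u(p;T)|,\qquad \bar\lambda_u(p)=\mathbb E[Y_u(p)\mid u].
$$

The optimal stationary policy assigns to $u$ a maximizer $p_u^*$ of $\bar\lambda_u$. The long-term engagement rate of a policy $u\mapsto p_u$ is $\mathrm{LTER}=\mathbb E[Y_u(p_u)]$. Unconditional expectations are over both users and interactions.

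## 3 Engagement at Equilibrium

Write $q=1-p$. For positive parameters $\theta=(\alpha,\beta,\gamma,\delta)$, the Lotka-Volterra (LV) model describes an engagement rate $\lambda(t)$ and an interest level $z(t)$ by

$$
\dot\lambda=-\alpha\lambda+\beta qz\lambda,\qquad \dot z=\gamma z(1-z)-\delta qz\lambda. \tag{1}
$$

**Lemma 3.1** (Equilibrium; Saig and Rosenfeld, 2023). *Let $a=\gamma/\delta$ and $r=\alpha/\beta$. From any positive initial condition, $\lambda(t)$ converges to*

$$
\lambda^*_\theta(p)=\begin{cases} a(q-r)/q^2, & q\ge r,\\ 0, & q<r.\end{cases} \tag{2}
$$

The proof is in Appendix A.1. We call $\lambda^*_\theta$ an *LV curve*.

**Reference curves.** Users need not follow (1). For the analysis, each user is assigned an LV curve $\lambda_u=\lambda^*_{\theta_u}$, with approximation error

$$
d_u=\sup_{p\in[0,1]}|\bar\lambda_u(p)-\lambda_u(p)|.
$$

Saig and Rosenfeld choose $\theta_u$ to minimize $d_u$ among curves that peak at $p_u^*$. Our proof allows any choice.

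**Remaining engaged.** A user *remains engaged* under $p$ if $p\le 1-\alpha_u/\beta_u$. This holds whenever $\lambda_u(p)>0$, which is the form in which the original proof uses the assumption.

## 4 Learning Breaking Policies

### 4.1 From Predictions to a Line

Fix distinct experimental probabilities $p_1,p_2$, and put $q_i=1-p_i$ and $\Delta=|p_1-p_2|$. For a given user, the learner has predictions $f_1,f_2\ge0$ of the engagement rates under $p_1,p_2$.

By (2), $q^2\lambda^*_\theta(p)$ is an affine function of $q$ on $q\ge r$. Fitting an LV curve therefore amounts to drawing the line $\hat\ell$ with

$$
\hat\ell(q_1)=q_1^2f_1,\qquad \hat\ell(q_2)=q_2^2f_2 .
$$

If $\hat\ell(0)<0$, this line is increasing and has a positive root $\hat r$. The learned policy is then

$$
\hat p=1-\hat q,\qquad \hat q=\min\{2\hat r,1\}. \tag{3}
$$

If $\hat\ell(0)\ge0$, we call the fit *degenerate* and allow $\hat p$ to be any point of $[0,1]$.

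This covers both descriptions of the algorithm given by Saig and Rosenfeld. In the nondegenerate case their non-negative least squares problem has a unique solution, with zero residual and with $\alpha/\beta=\hat r$. Their closed-form estimate of $\alpha/\beta$ is the same root,

$$
\hat r=\frac{q_1q_2(q_1f_1-q_2f_2)}{q_1^2f_1-q_2^2f_2}.
$$

Both versions then apply (3). What they do on degenerate fits does not affect our bound.

### 4.2 From Lines to Regret

Our key lemma is deterministic, and holds for errors of any size.

**Lemma 4.1** (Single-user regret). *Let $\lambda=\lambda^*_\theta$ be an LV curve with $\beta/\alpha\le\nu$ and $p_1,p_2\le1-\alpha/\beta$. For all predictions $f_1,f_2\ge0$,*

$$
\max_p\lambda(p)-\lambda(\hat p)\le(\nu^2-1)\,\frac{|f_1-\lambda(p_1)|+|f_2-\lambda(p_2)|}{\Delta}.
$$

The proof is in Appendix A.2.

## 5 Theoretical Guarantees

Let $f_1,f_2:\mathcal U\to[0,\infty)$ be predictors, and let $\hat p_u$ be the policy learned from $f_1(u),f_2(u)$.

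**Theorem 5.1** (Regret bound). *Suppose that all users remain engaged under $p_1$ and $p_2$, and let $\nu=\sup_u\beta_u/\alpha_u<\infty$. Assume that:*

1. *$\mathbb E\big[(f_i(u)-Y_u(p_i))^2\big]\le\varepsilon_{\rm pred}^2$ for $i=1,2$;*
2. *$\mathbb E\,|Y_u(p)-\bar\lambda_u(p)|\le\varepsilon_{\rm dev}$ for each of the policies $p=p_1,\,p_2,\,p_u^*,\,\hat p_u$;*
3. *$\mathbb E\,d_u\le\varepsilon_{\rm LV}$.*

*Then*

$$
\mathbb E\,\big|Y_u(p_u^*)-Y_u(\hat p_u)\big|\le\frac{2\nu^2}{|p_1-p_2|}\,\big(\varepsilon_{\rm pred}+\varepsilon_{\rm dev}+\varepsilon_{\rm LV}\big).
$$

*In particular, the same bound holds for $\mathrm{LTER}(p^*)-\mathrm{LTER}(\hat p)$.*

The proof, in Appendix A.3, takes expectations in Lemma 4.1. We first relate each part of the statement to the original.

**Error terms.** The three assumptions are those of Saig and Rosenfeld's Theorem B.13. In the second, we have listed the four policies at which their proof uses the deviation bound.

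**The constant.** Their theorem asserts the bound with a constant $\eta$ that is polynomial in $\nu$ and in the heterogeneity parameter

$$
\mu=\max_u(\gamma_u/\delta_u)\cdot\max_u(\delta_u/\gamma_u)\ge1.
$$

Their proof arrives at $\eta=\nu^3/2+(\nu+\nu^2/4)\mu+2\nu$. This exceeds $2\nu^2$ by at least $\nu(2\nu^2-7\nu+12)/4$, which is positive for every $\nu>0$. Theorem 5.1 therefore implies the original bound, including its explicit constant.

**Engagement.** The assumption that users remain engaged is also in the original, and cannot be dropped. Take $a=1$, $r=1/2$, $p_1=0$ and $p_2=0.9$. Exact predictions give $\hat p=0.8$, where the curve is $0$, although its maximum is $1/2$.

**Tightness.** For $\nu\ge2$, our constant is within a factor of $8/3$ of the best possible for this learning rule.

**Proposition 5.2.** *For each $\nu\ge2$, Theorem 5.1 fails if $2\nu^2$ is replaced by any number smaller than $\nu^2-\nu/2$, even for a population of one user.*

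The proof is in Appendix A.4.

## 6 Discussion

The regret bound rests on two facts: close values at two points make two lines close on the unit interval, and lines of opposite sign are bounded by their difference. Working with the lines also shows why heterogeneity is irrelevant, since each user's scale $\gamma/\delta$ is absorbed into that user's line. Like the original theorem, our result concerns stationary policies and two experimental probabilities. Proposition 5.2 applies to rule (3), and does not exclude better guarantees for other learners.

## A Deferred Proofs

### A.1 The Equilibrium Formula

We use the invariance principle of LaSalle (1960). Suppose a trajectory of a smooth system stays in a compact set on which a $C^1$ function $V$ satisfies $\dot V\le0$. Then it approaches the largest invariant subset of that set on which $\dot V=0$.

*Proof of Lemma 3.1.* If $q=0$, then $\dot\lambda=-\alpha\lambda$ and the claim follows. Otherwise put $z_*=\min\{1,r/q\}$ and $\lambda_*=a(1-z_*)/q$, which is the value in (2). The number $c=\alpha-\beta qz_*$ satisfies $c\ge0$ and $c\lambda_*=0$, and (1) reads

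$$
\dot\lambda=\lambda\big(\beta q(z-z_*)-c\big),\qquad \dot z=-z\big(\gamma(z-z_*)+\delta q(\lambda-\lambda_*)\big).
$$

Let $V=\delta(\lambda-\lambda_*\log\lambda)+\beta(z-z_*\log z)$. Its sublevel sets in $\{\lambda>0,\ z>0\}$ are compact, where for $\lambda_*=0$ we omit the first logarithm and allow $\lambda=0$. Differentiating gives

$$
\dot V=-\beta\gamma(z-z_*)^2-\delta c\lambda\le0.
$$

On an invariant set where $\dot V=0$ we have $z\equiv z_*$, so $\dot z=0$ and hence $\lambda=\lambda_*$. ∎

### A.2 Regret for a Single User

*Proof of Lemma 4.1.* Put $\ell(q)=a(q-r)$ and $g(q)=\lambda(1-q)$, and note that $1/\nu\le r\le1$. Let

$$
e_i=f_i-\lambda(p_i),\qquad M=\frac{|e_1|+|e_2|}{\Delta}.
$$

Since $q_i\ge r$, the affine function $\hat\ell-\ell$ equals $q_i^2e_i$ at $q_i$. Hence, for all $q\in[0,1]$,

$$
|\hat\ell(q)-\ell(q)|=\frac{\big|(q-q_2)\,q_1^2e_1-(q-q_1)\,q_2^2e_2\big|}{\Delta}\le M. \tag{4}
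$$

The function $g$ is continuous and vanishes on $[0,r]$. On $(r,1)$ it equals $\ell(q)/q^2$, so there

$$
g'(q)=-\frac{2\,\ell(q/2)}{q^3}. \tag{5}
$$

In particular, $g$ is maximized at $q^*=\min\{2r,1\}$.

Suppose the fit is nondegenerate. If $q$ lies strictly between $q^*=\min\{2r,1\}$ and $\hat q=\min\{2\hat r,1\}$, then $q/2$ lies between the roots $r$ and $\hat r$ of the increasing lines $\ell$ and $\hat\ell$. The lines thus have opposite signs at $q/2$, and (4) gives $|\ell(q/2)|\le M$. Integrating (5) between $\hat q$ and $q^*$, and recalling that $g$ is constant below $r$, we get

$$
g(q^*)-g(\hat q)\le\int_r^1\frac{2M}{q^3}\,dq=(r^{-2}-1)M\le(\nu^2-1)M.
$$

If the fit is degenerate, then (4) gives $M\ge\hat\ell(0)-\ell(0)\ge ar$. For $q\in[r,1]$ we then have

$$
0\le g(q)=\frac aq\Big(1-\frac rq\Big)\le\frac ar\,(1-r^2)\le(r^{-2}-1)M,
$$

so the same bound holds for every choice of $\hat p$. ∎

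### A.3 Regret over the Population

*Proof of Theorem 5.1.* Let $\varepsilon=\varepsilon_{\rm pred}+\varepsilon_{\rm dev}+\varepsilon_{\rm LV}$. By the triangle inequality through $Y_u(p_i)$ and $\bar\lambda_u(p_i)$, and since mean absolute error is at most root mean squared error,

$$
\mathbb E\,|f_i(u)-\lambda_u(p_i)|\le\varepsilon\qquad(i=1,2). \tag{6}
$$

Because $p_u^*$ maximizes $\bar\lambda_u$,

$$
0\le\bar\lambda_u(p_u^*)-\bar\lambda_u(\hat p_u)\le2d_u+\max_p\lambda_u(p)-\lambda_u(\hat p_u).
$$

Apply Lemma 4.1, take expectations using (6), and add the deviations of $Y_u$ from $\bar\lambda_u$ at $p_u^*$ and $\hat p_u$. This gives

$$
\mathbb E\,|Y_u(p_u^*)-Y_u(\hat p_u)|\le2\varepsilon_{\rm dev}+2\varepsilon_{\rm LV}+\frac{2(\nu^2-1)\,\varepsilon}{\Delta}\le\frac{2\nu^2\varepsilon}{\Delta},
$$

where the last step uses $\Delta\le1$. ∎

### A.4 Tightness of the Constant

*Proof of Proposition 5.2.* Take one user whose LV curve $\lambda$ has $a=1$ and $r=1/\nu\le1/2$. Let the number of interactions be $T\lambda(p)$, randomly rounded to an adjacent integer so as to preserve its mean. Then we may take $\varepsilon_{\rm LV}=0$ and $\varepsilon_{\rm dev}=1/T$.

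For $0<\Delta<1/2$, set $q_1=1$, $q_2=1-\Delta$, $m=1-\Delta/2$ and $c=r/(2m-r)<1$. The user remains engaged under both policies. Choose the predictions so that

$$
\hat\ell(q)=q-r+c(m-q)=(1-c)(q-r/2).
$$

These predictions are positive, and we may take $\varepsilon_{\rm pred}=c\Delta/(2q_2^2)+1/T$.

The rule selects $\hat q=r$, where expected engagement is $0$. The maximum, attained at $q=2r$, is $1/(4r)$. If the theorem holds with a constant $\eta$ in place of $2\nu^2$, letting $T\to\infty$ gives

$$
\frac1{4r}\le\frac{\eta\,c}{2q_2^2}.
$$

Letting $\Delta\to0$ yields $\eta\ge(2-r)/(2r^2)=\nu^2-\nu/2$. ∎
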